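\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\mc}{\mathcal}
\newcommand{\imp}{\supset}
\newcommand{\defn}{\triangleq}
\newcommand{\LDI}{\ensuremath{\mathrm{LD}^{\mu}}}
\newcommand{\DL}{\ensuremath{\Delta\mc L}}
\newcommand{\DR}{\ensuremath{\Delta\mc R}}
\newcommand{\IL}{\ensuremath{\mu\mc L}}
\newcommand{\IR}{\ensuremath{\mu\mc R}}
\newcommand{\lvl}{\mathrm{lvl}}
\newcommand{\sy}[1]{\mathsf{#1}}
\newcommand{\z}{\sy{z}}
\newcommand{\s}{\sy{s}\,}
\newcommand{\nat}{\sy{nat}\,}
\newcommand{\sat}{\sy{sat}}
\newcommand{\map}{\mathrm{map}}
\newcommand{\inj}{\mathrm{in}}
\newcommand{\cl}[1]{\langle #1\rangle}
\newcommand{\code}[1]{\ulcorner #1\urcorner}

\title{The Deductive Power of Ground Stratification\\ in a Logic of Definitions}
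\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ground stratification allows logics of definitions, such as the one behind the
Abella proof assistant, to admit logical relations. It is known to guarantee
consistency. We determine exactly what it proves, for countable signatures with
inhabited types. Call a possibly infinite derivation \emph{ground well-founded}
if none of its infinite branches can be instantiated with ground terms. We show
that cut can be eliminated from such derivations, also in the presence of
induction. Over a definition without inductive clauses, a sequent is derivable
with the help of auxiliary ground stratified clauses, possibly infinitely many,
if and only if it has a cut-free ground well-founded derivation that uses none
of them. For finite definitions over terms without binders, finite sets of
auxiliary clauses correspond in the same way to computable derivations. Given
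domain closure, they have exactly the power of the constructive $\omega$-rule.
In both settings auxiliary inductive definitions are redundant. In particular,
five fixed-point clauses yield any given instance of induction on the natural
numbers, with no induction rule.
\end{abstract}

\section{Introduction}\label{sec:intro}

Our subject is the line of sequent calculi that runs from the logic of McDowell
and Miller~\cite{MM00} to the logic $\mc G$~\cite{GMN11} of the Abella proof
assistant. In these calculi a predicate gets its meaning from a set of clauses.
One rule unfolds a clause in the conclusion of a sequent, and another analyzes
an assumption by cases. Together they say only that the predicate is some fixed
point of its clauses. Reasoning by induction is provided by a separate rule.

Some clauses, such as $p\defn p\imp\bot$, must be excluded. The original
restriction ranks the predicate symbols, and it also excludes the logical
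relations used in the theory of programming languages. Tiu~\cite{Tiu12}
therefore proposed to rank the ground atomic formulas instead. He proved that
this condition, \emph{ground stratification}, ensures consistency by
interpreting the logic in a ground calculus with an $\omega$-rule, and he
obtained a partial cut-elimination result. Guermond and Nadathur~\cite{GN25}
carried the consistency proof over to a logic \LDI{} with inductive
definitions. Later work adds generic quantification~\cite{Gue26} and an
induction rule for ground stratified inductive predicates~\cite{GN26}.

These results show that ground stratified definitions are safe, but they do not
say what such definitions prove. A logical relation is usually an auxiliary
device: it is introduced to prove a statement, such as normalization, in which
it does not occur. Which statements can be proved in this way? Is the
$\omega$-rule an artifact of the consistency proof? Questions of this kind are
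normally settled by cut elimination, and finding a non-ground calculus close to
\LDI{} that has this property is posed as a problem in~\cite{GN25}.

We answer these questions for countable signatures with inhabited types. We keep
the rules of \LDI{} and treat derivations as Tiu treated definitions, by asking
for well-foundedness only of their ground instances. We prove that these
\emph{ground well-founded} derivations admit cut elimination, and that each of
them can be turned into an ordinary derivation by adding ground stratified
fixed-point clauses. Hence, over a definition without inductive clauses, the
sequents provable with auxiliary definitions are exactly those that have
cut-free ground well-founded derivations without them.

For arbitrary $\lambda$-terms and arbitrary derivations, our construction adds
infinitely many clauses. The more delicate result concerns finite definitions
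over terms without binders. There, finite proofs with finitely many auxiliary
clauses correspond exactly to \emph{computable} cut-free ground well-founded
derivations. This yields a converse to Tiu's interpretation: given domain
closure, the finitary logic without any induction rule has exactly the power of
the constructive $\omega$-rule. The key step is that ground stratification
implies induction.

Section~\ref{sec:logic} presents the logic and states the theorems.
Section~\ref{sec:induction} derives induction and transfinite recursion from
fixed-point clauses. Section~\ref{sec:applications} draws consequences for the
$\omega$-rule, for normalization theorems and for the checking of definitions.
The theorems are proved in Section~\ref{sec:proof}, and
Section~\ref{sec:conclusion} discusses related work and what remains open.

\section{A Logic with Definitions and Infinite Derivations}\label{sec:logic}

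We first recall \LDI{} from~\cite{GN25}. We then describe two ways of
strengthening it, by auxiliary definitions and by infinite derivations.

\subsection{Syntax and Rules}

Terms are simply typed $\lambda$-terms modulo $\alpha\beta\eta$, over finitely
many base types. The types of variables, of term constants and of the arguments
of predicate constants do not contain the type of formulas. Formulas are built
from atoms with $\top,\bot,\wedge,\vee,\imp,\forall,\exists$.
\emph{Throughout, signatures are countable and every base type has a ground,
that is, closed, term.} A sequent $\mc X;\Gamma\vdash C$ has its free variables
among its eigenvariables $\mc X$. Substitutions are written on the right and
composed from left to right. A substitution is \emph{grounding} if its values
are ground.

A \emph{definition} $\mc D$ consists of a signature and a set of clauses with an
atomic head $H$ and a body $B$. The head is a higher-order pattern that contains
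all free variables of the clause. Each predicate is either a \emph{fixed-point}
predicate, with clauses written $H\defn B$, or an \emph{inductive} one. Equality
is the fixed-point predicate given by $(X=X)\defn\top$. Using equality,
disjunction and $\exists$, the finitely many clauses of an inductive predicate
$p$ are combined into one with head $p\,\vec x$ and body $B\,p\,\vec x$, where
the operator $B$ is closed and does not contain $p$.

An assignment $\lvl$ of ordinals to ground atoms is extended to ground formulas
as follows. The level of $\top$ and $\bot$ is $0$. For $\wedge$ and $\vee$ we
take the maximum, and for quantifiers the supremum over ground instances.
Finally, $\lvl(A\imp B)=\max(\lvl(A)+1,\lvl(B))$. A definition is \emph{ground
stratified} if some assignment satisfies $\lvl(H\rho)\geq\lvl(B\rho)$ for all
clauses and grounding $\rho$, and gives the same level to all atoms of any one
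inductive predicate. All our definitions are required to be ground stratified.
We may assume that equations have level $0$. Note that an inductive predicate
cannot occur to the left of an implication in its own body.

The logic has the usual intuitionistic rules for the connectives and
quantifiers, weakening, contraction, atomic axioms and the multicut rule. A
\emph{unifier} of an atom $A$ over $\mc X$ with a clause $H\defn B$ is a pair
$(\theta,\rho)$ of substitutions, for $\mc X$ and for the variables of the
clause, such that $A\theta=H\rho$. A set of unifiers is \emph{complete} if every
unifier has the form $(\theta\sigma,\rho\sigma)$ with $(\theta,\rho)$ in the
set. The rules for predicates are
\[
\frac{\{\,\mathrm{range}(\theta);\Gamma\theta,B\rho\vdash C\theta\,\}}
     {\mc X;\Gamma,A\vdash C}\;\DL
\qquad\qquad
\frac{\mc X;\Gamma\vdash B\rho}{\mc X;\Gamma\vdash H\rho}\;\DR
\]
\[
\frac{\mc X,\vec x;B\,S\,\vec x\vdash S\,\vec x\qquad \mc X;\Gamma,S\,\vec t\vdash C}
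     {\mc X;\Gamma,p\,\vec t\vdash C}\;\IL
\qquad\qquad
\frac{\mc X;\Gamma\vdash B\,p\,\vec t}{\mc X;\Gamma\vdash p\,\vec t}\;\IR
\]
In \DL{} there is a premise for each clause $H\defn B$ and each member
$(\theta,\rho)$ of a complete set of unifiers of $A$ with that clause, and
$\mathrm{range}(\theta)$ is the set of free variables of the values of $\theta$.
In \IL{} the invariant $S$ is closed. The presentation in~\cite{GN25} uses all
unifiers in \DL{} and omits $\mc X$ from the first premise of \IL. The derivable
sequents are the same, because derivability is closed under substitution and
types are inhabited.

Every premise of an inference has a \emph{link}, which is a substitution for the
eigenvariables of the conclusion. It is $\theta$ in \DL{} and the identity in
all other rules. A \emph{pre-derivation} is a tree of inferences that may have
infinite branches, and a \emph{derivation} is one that has none. We write
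$A\equiv B$ for $(A\imp B)\wedge(B\imp A)$. We use freely the derivable facts
that equals may be replaced by equals and that constructors are injective and
distinct.

\begin{lemma}[Side formula lemma]\label{lem:side}
Consider an inference with conclusion $\mc X;\Gamma\vdash C$ and a formula $K$
over $\mc X$. If each premise, with link $\theta$, is derivable under the extra
assumption $K\theta$, then $\mc X;\Gamma,K\vdash C$ is derivable. For \IL{} this
holds even when $S$ has free variables in $\mc X$.
\end{lemma}
\begin{proof}
For rules other than \IL, apply the same rule, with weakening or contraction if
needed. For \IL, use the closed invariant
$S'=\lambda\vec x.\,\forall\mc X.\,K\imp S\,\vec x$. Under $K$ we have
$\forall\vec x.\,S'\vec x\imp S\,\vec x$. Since the argument of $B$ never occurs
to the left of an implication, we also have
$B\,S'\,\vec x\imp B\,S\,\vec x$ under $K$. Both premises for $S'$ now follow
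from the given ones.
\end{proof}

\subsection{Auxiliary Definitions}

An \emph{extension} of $\mc D$ is a ground stratified definition obtained by
adding base types, term constants whose target is a new base type, predicate
constants, and clauses for the new predicates. It is \emph{pure} if it adds no
inductive predicate. By induction on normal forms, a term of an old type whose
free variables have old types contains no new symbol. In particular, the old
types keep their ground terms.

We call $\mc D$ \emph{finitary} if it has finitely many constants and clauses,
the arguments of its term and predicate constants have base types, and its
clauses use only variables of base types. When working with finitary
definitions, we consider only formulas whose variables have base types, and we
use in \DL{} the most general unifier computed by the algorithm of Martelli and
Montanari~\cite{MM82}. Derivations are then finite. A pre-derivation is
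\emph{computable} if an algorithm returns the inference at each node from the
address of that node.

We will verify stratification by a criterion of the kind familiar from locally
stratified logic programs. Suppose that new symbols and fixed-point clauses are
added to $\mc D$ as above. A new ground atom $A$ \emph{depends} on a new ground
atom $A'$ if $A=H\rho$ for a clause $H\defn B$, and $A'$ results from an atomic
subformula of $B\rho$ by replacing quantified variables with ground terms. The
dependency is \emph{strict} if that subformula lies to the left of an
implication.

\begin{lemma}[Dependency lemma]\label{lem:chain}
If no chain of dependencies contains infinitely many strict ones, then the
enlarged definition is ground stratified.
\end{lemma}
\begin{proof}
Let $r$ be the rank function of the well-founded relation ``is reachable by a
chain containing a strict dependency''. If $A$ depends on $A'$ then
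$r(A')\leq r(A)$, and $r(A')<r(A)$ if the dependency is strict. Let $\lambda$
bound the old levels and put $\lvl(A)=\lambda+\omega\cdot(r(A)+1)$ for new $A$.
Let $A=H\rho$, and let $G$ be a ground instance of a subformula of $B\rho$. If
$G$ lies to the left of an implication and contains $n$ implications, induction
on $G$ gives $\lvl(G)\leq\lambda+\omega\cdot r(A)+n$. For the other $G$, a
second induction gives $\lvl(G)\leq\lvl(A)$.
\end{proof}

\subsection{Ground Well-Founded Derivations}

\begin{definition}[g-derivation]
Let $\nu_0,\nu_1,\ldots$ be a path in a pre-derivation, with links
$\theta_0,\theta_1,\ldots$. An \emph{instance} of the path is a sequence of
grounding substitutions $\gamma_i$ for the eigenvariables of $\nu_i$ such that
$\gamma_i=\theta_i\gamma_{i+1}$ for all $i$. A pre-derivation is \emph{ground
well-founded}, or a \emph{g-derivation}, if no infinite path in it has an
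instance.
\end{definition}

It suffices to consider paths from the root, since an instance extends downwards
by composition with links. Every derivation is a g-derivation. For a proper
example, take the single clause $\sy r\,(\s X)\defn\sy r\,X$ and apply \DL{}
forever to $x;\sy r\,x\vdash\bot$. The links are
$[\s x_1/x],[\s x_2/x_1],\ldots$, and no ground value of $x$ is compatible with
all of them.

The first two theorems allow $\mc D$ to have inductive clauses.

\begin{theorem}[Cut elimination]\label{thm:cut}
Every sequent with a g-derivation over $\mc D$ has a cut-free g-derivation over
$\mc D$. If $\mc D$ is finitary and the former is computable, the latter can be
taken to be computable.
\end{theorem}

\begin{theorem}[Internalization]\label{thm:int}
Every sequent with a g-derivation over $\mc D$ has a derivation in a pure
extension of $\mc D$. If $\mc D$ is finitary and the g-derivation is computable,
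the extension can be taken to be finitary.
\end{theorem}

\begin{theorem}[Characterization]\label{thm:main}
Let $\mc D$ have no inductive clauses. For a sequent over $\mc D$ the following
are equivalent:
\begin{enumerate}
\item[(a)] it has a derivation in some extension of $\mc D$;
\item[(b)] it has a derivation in some pure extension of $\mc D$, and so one
without \IL{} and \IR;
\item[(c)] it has a cut-free g-derivation over $\mc D$ itself.
\end{enumerate}
If $\mc D$ is finitary, the equivalence also holds with finitary extensions in
(a) and (b) and a computable g-derivation in (c).
\end{theorem}

Every formula of the g-derivation in (c) is an instance of a subformula of the
sequent or of a clause of $\mc D$. Neither auxiliary predicates nor levels occur
in that condition.

\section{Stratification and Induction}\label{sec:induction}

In this section all definitions are finitary. We say that a formula is
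\emph{provable} if it has a derivation in a finitary pure extension of the
definition at hand. A derivation remains one in any finitary extension, so we
can enlarge the definition finitely many times in the course of an argument.

We start from a known argument that obtains induction from
recursion~\cite{FS14}, a relative of the Visser--Yablo paradox~\cite{Vis89}.
Suppose that $\succ$ is transitive and that
\begin{equation}\label{eq:yablo}
\sy y\,a\;\equiv\;\forall b.\,(a\succ b\wedge\sy y\,b)\imp P\,b .
\end{equation}
Suppose also that $P\,a$ holds whenever $P\,b$ holds for all $b$ with
$a\succ b$. If $\sy y\,a$ and $a\succ b$, then $\sy y\,b$ by transitivity, and
so $P\,b$. Thus $\sy y\,a\imp P\,a$ for all $a$. By (\ref{eq:yablo}),
$\sy y\,a$ holds for all $a$, and hence so does $P\,a$.

We cannot adopt (\ref{eq:yablo}) as a clause. Levels ignore the condition
$a\succ b$, so $\sy y\,a$ would depend strictly on itself. The condition has to
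be tested by pattern matching before $\sy y\,b$ is reached. However, proving that
such a test behaves correctly on variables seems to require the induction that
we are trying to derive.

\subsection{Induction on the Natural Numbers}

We break this circle by placing the required facts about the test inside the
antecedent of the recursive clause, so that they are handed on from each step to
the next. Let $\mathit{nt}$ be a base type whose only constructors are $\z$ and
$\sy s$.

\begin{lemma}[Induction lemma]\label{lem:ind}
For every formula $P\,a$ with $a:\mathit{nt}$, possibly with parameters, the
following is provable, using five new clauses:
\[
\bigl(\forall a.\,(\forall b.\,a=\s b\imp P\,b)\imp P\,a\bigr)\imp\forall c.\,P\,c .
\]
\end{lemma}
\begin{proof}
We introduce predicates $\sy t$, $\sy u$ and $\sy w$. Each has as further
arguments a variable $C:\mathit{nt}$ and the parameters of $P$. These are passed
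on unchanged and are not displayed. The $C$ in the second clause is this same
variable, so that clause performs an equality test.
\begin{align*}
\sy t(\s M,A,J,K,B)&\defn\sy t(M,\s A,J,\s K,B) &
\sy u(\s J,K,\s B)&\defn\sy u(J,\s K,B)\\
\sy t(\z,C,J,K,B)&\defn\sy u(J,K,B) &
\sy u(\z,K,\s B)&\defn\sy w(\s K,B)\\
\sy w(M,A)&\defn R(M,A)\imp P\,A
\end{align*}
Here $R(m,a)$ abbreviates the conjunction of
\begin{align*}
R_0(m,a)&:\quad\forall k,b.\ \sy t(m,a,\z,k,\s b),\\
R_1(m,a)&:\quad\forall j,k,b.\ \sy t(m,a,j,\s k,b)\imp\sy t(m,a,\s j,k,\s b),\\
R_2(m,a)&:\quad\forall j.\ \sy t(m,a,j,\z,a)\imp\sy u(j,m,a).
\end{align*}

\emph{Stratification.} Identify ground terms of type $\mathit{nt}$ with numbers,
and let $c$ be the value of $C$. An infinite chain of dependencies would visit
infinitely many $\sy w$-atoms. There are two routes from $\sy w(m,a)$ to the
next one. The first starts at an atom $\sy t(m,a,j,k,b)$, is open only if
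$a+m=c$, and ends at $\sy w(m+j+k+1,\,b-j-1)$. The second starts at
$\sy u(j,m,a)$ and ends at $\sy w(m+j+1,\,a-j-1)$. Both increase $m$. Once $m>c$
only the second is open, and it decreases $a$. So there is no infinite chain,
and Lemma~\ref{lem:chain} applies.

\emph{Derivation.} No two heads unify, so each head is derivably equivalent to
its body. Let $c$ now be a variable. We derive three facts.

(i) $R(m,\s a)\imp\sy w(\s m,a)$. From $R_0$ we get
$\sy t(m,\s a,\z,\z,\s a)$. Then $R_2$ gives $\sy u(\z,m,\s a)$, which is
equivalent to $\sy w(\s m,a)$.

(ii) $R(m,\s a)\imp R(\s m,a)$. After unfolding the first clause,
$R_0(\s m,a)$ and $R_1(\s m,a)$ follow from $R_0(m,\s a)$ and $R_1(m,\s a)$ by
putting $\s k$ for $k$. For $R_2(\s m,a)$, assume $\sy t(\s m,a,j,\z,a)$, that
is, $\sy t(m,\s a,j,\s\z,a)$. Then $R_1(m,\s a)$ gives
$\sy t(m,\s a,\s j,\z,\s a)$. Next, $R_2(m,\s a)$ gives $\sy u(\s j,m,\s a)$,
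which is equivalent to $\sy u(j,\s m,a)$.

(iii) $(\forall m,a.\,\sy w(m,a))\imp R(\z,c)$. The atom in $R_0(\z,c)$ unfolds
to $\sy w(\s k,b)$. Both sides of the implication in $R_1(\z,c)$ unfold to
$\sy u(j,\s k,b)$. The antecedent in $R_2(\z,c)$ unfolds to its consequent.

Now assume the hypothesis of the lemma, and suppose $R(m,a)$. If $a=\s b$, then
(i) and (ii) give $\sy w(\s m,b)$ and $R(\s m,b)$, and hence $P\,b$. So $P\,a$
holds. This shows $\forall m,a.\,\sy w(m,a)$. By (iii) we have $R(\z,c)$, and
$\sy w(\z,c)$ then gives $P\,c$.
\end{proof}

Add the fixed-point clauses $\nat\z\defn\top$ and $\nat(\s N)\defn\nat N$.
Applying the lemma to $\nat a\imp Q\,a$ shows that ordinary induction over
$\sy{nat}$ is provable for every formula $Q$.

The lemma also explains why Theorem~\ref{thm:main}(c) needs infinite branches.
Taking $\sy r\,a\imp\bot$ for $P\,a$ gives a finite derivation of
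$x;\sy r\,x\vdash\bot$ in a pure extension. There is no finite cut-free one. A
cut-free inference whose conclusion has the form
$x;\sy r(\sy s^{k_1}x),\ldots,\sy r(\sy s^{k_n}x)\vdash\bot$ always has a
premise of the same form.

\subsection{Transfinite Recursion and Induction}

A \emph{Horn program} is a finite set of rules
$h\,\vec t\leftarrow h_1\vec t_1,\ldots,h_k\vec t_k$ over its own predicate
symbols. We represent such a rule by the fixed-point clause
\[
h'(\s N,\vec t\,)\defn\exists\vec y.\ h_1'(N,\vec t_1)\wedge\cdots\wedge h_k'(N,\vec t_k),
\]
where $\vec y$ lists the variables that occur only on the right of the rule.
These clauses have no strict dependencies. Within the logic, $h\,\vec x$
abbreviates $\exists n.\,\nat n\wedge h'(n,\vec x)$.

\begin{lemma}[Horn lemma]\label{lem:horn}
The rules of a Horn program are provable. So is induction on them: if formulas
$Q_h$ are closed under the rules, then
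$\forall\vec x.\,h\,\vec x\imp Q_h\,\vec x$.
\end{lemma}
\begin{proof}
For the second claim, prove
$\bigwedge_h\forall\vec x.\,h'(n,\vec x)\imp Q_h\,\vec x$ by induction on $n$.
For the first it suffices to show that for all $n,m$ in $\sy{nat}$ there is an
$l$ in $\sy{nat}$ with
$\bigwedge_h\forall\vec x.\,(h'(n,\vec x)\vee h'(m,\vec x))\imp h'(l,\vec x)$.
We use induction on $n$. If one of $n,m$ is $\z$, take the other. Otherwise take
the successor of the number obtained for their predecessors.
\end{proof}

The recursion equations of a primitive recursive function form a Horn program
for its graph. By induction, this graph is provably total and single-valued on
$\sy{nat}$. We may therefore reason as in Heyting arithmetic, with induction for
all formulas of the logic.

Call a binary Horn predicate $\succ$ \emph{well-founded} if there is no infinite
sequence of ground terms for which the program yields
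$a_0\succ a_1\succ\cdots$. We assume only that this is true, and not that it can
be proved in any system. Relations on tuples are covered by adding a base type
with a tupling constructor.

\begin{lemma}[Recursion lemma]\label{lem:rec}
Let $\succ$ be a well-founded Horn predicate. Let $F(a,Z)$ be a formula,
possibly with parameters, with arbitrary occurrences of a unary predicate
variable $Z$. There is a finitary pure extension with a predicate $\sy y$ for
which the following is provable:
\[
\forall a.\ \sy y\,a\equiv F(a,\ \lambda b.\,a\succ b\wedge\sy y\,b).
\]
\end{lemma}
\begin{proof}
Add a base type of goal lists, with a constant $\sy{nil}$ and a constructor
$h\,\vec x::G$ for each predicate $h$ of the program. Write $\sy g^*(G,b)$ for
$\exists n.\,\nat n\wedge\sy g(n,G,b)$. We add the following clauses, with one
of the second kind for each rule of the program. The parameters are again not
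displayed.
\begin{align*}
\sy g(\z,\sy{nil},B)&\defn\sy y\,B\\
\sy g(\s N,\ h\,\vec t::G,\ B)&\defn\exists\vec y.\ \sy g(N,\ h_1\vec t_1::\cdots::h_k\vec t_k::G,\ B)\\
\sy y\,A&\defn F\bigl(A,\ \lambda b.\,A\succ b\wedge\sy g^*((A\succ b)::\sy{nil},\,b)\bigr)
\end{align*}
Strict dependencies start only at $\sy y$-atoms. A chain from $\sy y\,a$ to the
next such atom $\sy y\,b$ is a successful ground execution of the goal
$a\succ b$. Since $\succ$ is well-founded, Lemma~\ref{lem:chain} applies.

Induction on $n$ gives $\forall G.\,\sy g(n,G,b)\imp\sy y\,b$. Induction on the
rules gives
$h\,\vec x\imp\forall G.\,\sy g^*(G,b)\imp\sy g^*(h\,\vec x::G,b)$. The first
clause gives $\sy y\,b\imp\sy g^*(\sy{nil},b)$. So, under $a\succ b$, the
formulas $\sy g^*((a\succ b)::\sy{nil},b)$ and $\sy y\,b$ are equivalent. The
claim follows by replacing equivalents in $F$.
\end{proof}

\begin{lemma}[Transfinite induction lemma]\label{lem:ti}
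For every well-founded Horn predicate $\succ$ and every formula $P$, the formula
$(\forall a.\,(\forall b.\,a\succ b\imp P\,b)\imp P\,a)\imp\forall a.\,P\,a$ is
provable.
\end{lemma}
\begin{proof}
The transitive closure of $\succ$ is a well-founded Horn predicate. By
Lemma~\ref{lem:horn}, it is provably transitive and contains $\succ$.
Lemma~\ref{lem:rec} supplies (\ref{eq:yablo}) for it, and the argument following
(\ref{eq:yablo}) is intuitionistic.
\end{proof}

\section{Applications of the Characterization}\label{sec:applications}

The consistency proofs in~\cite{Tiu12,GN25} interpret the logic in a
\emph{ground calculus}. Its sequents have no eigenvariables, its rules
$\forall\mc R$ and $\exists\mc L$ have one premise for each ground term, and its
derivations are well-founded. Admitting only computable derivations gives the
constructive form of these $\omega$-rules. Our first application reverses the
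interpretation. Let $\mathit{DC}$ be the conjunction, over the base types
$\iota$ of $\mc D$, of the domain closure axioms
$\forall x{:}\iota.\,\bigvee_f\exists\vec y.\,x=f\,\vec y$, where $f$ ranges
over the constants with target $\iota$.

\begin{corollary}[The constructive $\omega$-rule]\label{cor:omega}
Let $\mc D$ be finitary and have no inductive clauses. A ground sequent
$\Gamma\vdash C$ has a computable derivation in the ground calculus over $\mc D$
if and only if $\mathit{DC},\Gamma\vdash C$ has a finite derivation in some
finitary extension of $\mc D$. The extension can be taken to be pure.
\end{corollary}
\begin{proof}
Given a computable ground derivation, add $\mathit{DC}$ to all its sequents,
using weakening and contraction where needed. Replace each $\omega$-rule by the
ordinary rule with an eigenvariable $y$. Then, as long as an eigenvariable $x$
remains, use $\mathit{DC}$ and \DL{} on equations to split into the cases
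$x=f\,\vec y$. When none remains, we have reached a premise of the
$\omega$-rule, and we continue from there. Each split adds a constant to the
current value of $y$, so a path that splits forever has no instance. Any other
infinite path would give an infinite branch of the ground derivation. We thus
have a computable g-derivation, and Theorem~\ref{thm:int} applies.

Conversely, Theorem~\ref{thm:main} gives a computable g-derivation of
$\mathit{DC},\Gamma\vdash C$ over $\mc D$. Ground it from the root upwards. At
$\forall\mc R$ and $\exists\mc L$, extend the grounding substitution in all
ways. At \DL, for each clause that matches the ground atom, factor the
substitution through the most general unifier. The result is computable. It is
well-founded, because an infinite branch would be an instance of an infinite
path. Finally, cut with the evident computable ground derivation of
$\mathit{DC}$.
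\end{proof}

Many theorems about rule-based specifications say that one judgment implies the
existence of another. Every true statement of this form is provable.

\begin{corollary}[Completeness for $\forall\exists$ statements]\label{cor:pi2}
Let $h$ and $k$ be predicates of a Horn program. Suppose that whenever the
program yields $h\,\vec t$, for terms $\vec t$ that may contain variables, it
also yields $k\,\vec t\,\vec u$ for some $\vec u$. Then
$\forall\vec x.\,h\,\vec x\imp\exists\vec y.\,k\,\vec x\,\vec y$ has a finite
derivation in a finitary pure extension of the clauses representing the program.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:int}, it suffices to give a computable g-derivation of
\[
n,\vec x;\ \nat n,\ h'(n,\vec x)\vdash\exists\vec y.\,k\,\vec x\,\vec y .
\]
Unfold $\nat n$ repeatedly. The one infinite branch has no instance. On each of
the others $n$ becomes a numeral, so the exhaustive unfolding of $h'(n,\vec x)$
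terminates. At each resulting leaf, $\vec x$ has become a tuple $\vec t$ for
which the program yields $h\,\vec t$. Search for $\vec u$ and a derivation of
$k\,\vec t\,\vec u$ from the program, replace any extra variables by ground
terms, and reproduce that derivation with right rules.
\end{proof}

For example, let $h\,t$ say that $t$ is the number of a typable term of
System~F. Let $k\,t\,n$ express the decidable property that no reduction
sequence from $t$ is longer than $n$. The hypothesis holds by Girard's
theorem~\cite{GLT89}. So strong normalization for System~F, in this encoding,
has a finite derivation with no higher-order quantifier and no induction rule.
The same holds for every true $\Pi^0_2$ sentence. These are not elementary
proofs of such theorems, since the difficulty has moved into the fact that the
auxiliary clauses are stratified. Accepting a definition as ground stratified
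can amount to accepting an arbitrarily strong termination statement.

It is known that local stratification of logic programs is
$\Pi^1_1$-complete~\cite{CB94}. This leaves room for an effective test that
rejects some definitions but loses no theorems. Our last application rules out
such a test.

\begin{corollary}[Complexity]\label{cor:pi11}
There is a finitary $\mc D$, without inductive clauses or implications, such
that the set of sequents over $\mc D$ derivable in finitary extensions of
$\mc D$ is $\Pi^1_1$-complete. Hence no recursively enumerable class of finitary
extensions suffices to derive them all.
\end{corollary}
\begin{proof}
The computable form of Theorem~\ref{thm:main}(c) is a $\Pi^1_1$ condition. For
hardness, take a uniformly recursive family of trees with root $0$ whose
well-founded members form a $\Pi^1_1$-complete set. Let the Horn predicate
$T(e,m,n)$ say that $n$ is a child of $m$ in the $e$-th tree. Let $\mc D$
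consist of the clauses representing $T$, together with
\[
\sy{path}(E,M)\defn\exists n.\,T(E,M,n)\wedge\sy{path}(E,n).
\]
If the $e$-th tree is well-founded, then $\sy{path}(e,0)\vdash\bot$ is derivable
in an extension by Lemma~\ref{lem:ti}. Otherwise this sequent is false when the
predicates are interpreted by the greatest fixed point of $\mc D$ on ground
atoms. If a ground instance of a conclusion is false in this interpretation,
then so is a ground instance of some premise that is compatible with the link.
Every pre-derivation of the sequent over $\mc D$ therefore has an infinite path
with an instance, and (c) fails.
\end{proof}

\section{Proving the Characterization}\label{sec:proof}

We prove Theorem~\ref{thm:cut}, then the two parts of Theorem~\ref{thm:int}, and
finally Theorem~\ref{thm:main}. Throughout, $\Pi$ is a g-derivation, and the
sequent at its node $\nu$ is $\mc X_\nu;\Gamma_\nu\vdash C_\nu$.

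\subsection{Cut Elimination}\label{sec:cut}

Formulas with eigenvariables have no level, so levels cannot guide the reduction
of cuts. We instead evaluate $\Pi$ lazily, in the style of an environment
machine~\cite{Kri07}, and produce the cut-free tree from the root upwards.
Levels are used only to show that all \emph{ground} runs of the machine
terminate. This one fact implies both that the output is a pre-derivation and
that it is ground well-founded.

\subsubsection{Cut reductions}

Call a formula \emph{negative} if its main symbol is $\top$, $\wedge$, $\imp$ or
$\forall$, and \emph{positive} otherwise. A positive formula $A$ has \emph{tags}
$\tau$, each with a component $A_\tau$:
\begin{itemize}
\item $A_1\vee A_2$ has the tags $i=1,2$, with components $A_i$, and $\bot$ has
no tags;
\item $\exists x.B$ has the terms $t$ as tags, with components $B[t/x]$;
\item a fixed-point atom $A$ has a tag for each clause $H\defn B$ and each
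$\rho$ with $H\rho=A$, with component $B\rho$;
\item an inductive atom $p\,\vec t$ has one tag, with component $B\,p\,\vec t$.
\end{itemize}
A negative formula $A$ has \emph{selectors} $o$, with components $A_o$. These
are the indices $1,2$ for a conjunction and the terms for a universal formula.
The selectors of $A\imp B$ are the closures of type $A$, defined next, and each
has the component $B$. The formula $\top$ has none.

\emph{Closures} are finite expressions whose types are formulas:
\begin{itemize}
\item $\star_A$ has type $A$. It stands for an assumption of the sequent being
derived.
\item $\cl{\nu,\sigma,e}$ has type $C_\nu\sigma$, if $\sigma$ is a substitution
for $\mc X_\nu$ and $e$ assigns a closure of type $A\sigma$ to each occurrence
$A$ in $\Gamma_\nu$.
\item $c\cdot o$ has type $A_o$, if $c$ has the negative type $A$.
\item $\inj_\tau(c)$ has the positive type $A$, if $c$ has type $A_\tau$.
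\item $\map^{\nu,\sigma}_F(c)$ has type $F[S/Z]$, if $c$ has type $F[p/Z]$. Here
$\nu$ is a \IL{} node for $p$ with invariant $S$, $\sigma$ is a substitution for
$\mc X_\nu$, and the predicate variable $Z$ does not occur in the formula $F$ to
the left of an implication. If $Z$ does not occur in $F$, the expression just
denotes $c$.
\end{itemize}
We omit the superscripts of $\map$ and write $\kappa$ for the first premise of
its node $\nu$. Substitutions act on closures componentwise, with
$\cl{\nu,\sigma,e}\theta=\cl{\nu,\sigma\theta,e\theta}$. A closure is
\emph{ground} if all its components, other than the nodes, are ground.

The \emph{terminal} closures are $\star_A$, $\inj_\tau(c)$ and the
\emph{abstractions}. An abstraction is either $\cl{\nu,\sigma,e}$, where $\nu$
is a right rule for a negative formula, or $\map_F(v)$, where $F$ is negative
and contains $Z$, and $v$ is terminal. All other closures are \emph{active}.

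We now list the \emph{silent steps}. Let $c=\cl{\nu,\sigma,e}$. For a left rule,
$A$ is the principal formula, $\nu'$ is a premise that derives the same
conclusion, and $A'$ is the formula that replaces $A$ there. On passing to a
premise, the assumptions inherited from $\nu$ keep their closures.
\begin{enumerate}
\item[S1.] For an axiom on $A$, $c\to e(A)$. For weakening and contraction, $c$
steps to the closure of the premise. For a multicut, $c$ steps to the closure of
the last premise, where each cut formula is assigned the closure
$\cl{\nu_i,\sigma,e}$ of the premise that proves it.
\item[S2.] For a right rule on a positive formula with premise $\nu'$,
$c\to\inj_\tau\cl{\nu',\sigma,e}$, where $\tau$ is the $\sigma$-instance of the
tag used by the rule.
\item[S3.] For a right rule on a negative formula, $c\cdot o$ steps to the
closure of a premise. For $\wedge$ the premise is chosen by $o$, for $\forall$
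we extend $\sigma$ by $o$, and for $\imp$ we extend $e$ by $o$.
\item[S4.] For a left rule on a negative formula,
$c\to\cl{\nu',\sigma,e[A'\mapsto e(A)\cdot o]}$. Here $o$ is the index used by
$\wedge\mc L$, the $\sigma$-instance of the term used by $\forall\mc L$, or the
closure of the premise of ${\imp}\mc L$ that proves the antecedent.
\item[S5.] For a left rule on a positive formula, other than \IL, and with
$e(A)=\inj_\tau(d)$, we have $c\to\cl{\nu',\sigma',e[A'\mapsto d]}$. For $\vee$
the premise is chosen by $\tau$ and $\sigma'=\sigma$. For $\exists$ we extend
$\sigma$ by $\tau$. For \DL, the tag provides a clause and a unifier
$(\sigma,\rho')$. We take any premise for that clause, with unifier
$(\theta,\rho)$, and any $\sigma'$ such that
$(\sigma,\rho')=(\theta\sigma',\rho\sigma')$. These exist by completeness.
\item[S6.] For \IL,
$c\to\cl{\nu',\sigma,e[S\,\vec t\mapsto\map_{Z\,\vec t\sigma}(e(p\,\vec t\,))]}$.
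\item[S7.] If $F$ is a disjunction or an existential formula, then
$\map_F(\inj_\tau d)\to\inj_\tau(\map_{F_\tau}d)$. If $\map_F(v)$ is an
abstraction, then $\map_F(v)\cdot o\to\map_{F_o}(v\cdot o)$. Finally,
\[
\map_{Z\,\vec u}(\inj_\tau d)\to
\cl{\kappa,\ \sigma[\vec u/\vec x],\ [B\,S\,\vec x\mapsto\map_{B\,Z\,\vec u}(d)]}.
\]
\end{enumerate}
When evaluation meets an assumption, it makes a \emph{query}.
\begin{enumerate}
\item[Q1.] $\star_A\cdot o\to\star_{A_o}$. If $o$ is a closure, it is a
\emph{side closure} of the query.
\item[Q2.] $K[\star_A]\to K[\inj_\tau(\star_{A_\tau})]$ for each tag $\tau$ of
$A$. Here $K$ is either the closure of a node as in S5, with a hole for its
principal formula, or $\map_F(\Box)$ with $F$ a disjunction or an existential
formula.
\item[Q3.] $\map_{Z\,\vec u}(\star)\to\star_{S\,\vec u}$. The side closures are
$\cl{\kappa,\sigma[\vec v/\vec x],[B\,S\,\vec x\mapsto\star]}$, for all terms
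$\vec v$.
\end{enumerate}
A \emph{frame} is $\Box\cdot o$, or $\map_F(\Box)$, or the closure of a node as
in S5 with a hole for its principal formula. Silent steps and queries may take
place under any stack of frames. By induction on closures, every active closure
is, in exactly one way, a stack of frames around the left side of a silent step
or query. If $c$ is active and $K$ is a frame, then $K[c]$ is active, its
successors are the $K[c']$ with $c\to c'$, and its side closures are those of
$c$. A query Q2 may have no successor.

For ground closures we write $c\leadsto c'$ in each of the following cases:
$c\to c'$; $c'$ is a side closure of $c$; $c=\inj_\tau(c')$; or $c$ is an
abstraction and $c'=c\cdot o$, where $o$ is an index, a term or $\star$. We say
that $c$ \emph{terminates} if it starts no infinite $\leadsto$-sequence.

\subsubsection{Reducibility}

In this part all closures, tags and selectors are ground. We use the method of
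Tait and Martin-L\"of~\cite{Tai67,ML71}, as do~\cite{MM00,Tiu12,GN25}. The
$\map$ closures play the role of the unfolding operation of~\cite{MT04}.

\begin{definition}[reducibility]
The reducible closures are generated by the following clauses. A selector counts
as reducible if it is an index, a term or a reducible closure.
\begin{enumerate}
\item $\star_A$ is reducible.
\item An active closure is reducible if all its $\to$-successors are reducible
and all its side closures terminate.
\item $\inj_\tau(d)$ is reducible if $d$ is.
\item An abstraction $v$ is reducible if $v\cdot o$ is reducible for every
reducible selector $o$.
\end{enumerate}
\end{definition}

This is a recursion on the level of the type, with an inductive definition at
each level. It is legitimate because $\to$ preserves types, components do not
have higher level, and the antecedent of an implication has lower level. For the
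components of atoms we use ground stratification. By induction on reducibility
we mean induction on the level and then on the generation at that level. Such an
induction shows that \emph{every reducible closure terminates}. In the last
clause it uses the fact that $\star$ is a reducible selector.

\begin{lemma}[Frame lemma]\label{lem:frame}
Let $c$ be reducible.
\begin{enumerate}
\item If $c$ has a negative type and $o$ is a reducible selector, then
$c\cdot o$ is reducible.
\item Let $K$ be the frame of a node as in S5. If $K[\inj_\tau d]$ is reducible
for all $\tau$ and all reducible $d$, then $K[c]$ is reducible.
\item Suppose that $\cl{\kappa,\sigma[\vec u/\vec x],[B\,S\,\vec x\mapsto d]}$
is reducible for all $\vec u$ and all reducible $d$. Then $\map_F(c)$ is
reducible whenever it is well typed.
\end{enumerate}
\end{lemma}
\begin{proof}
Each part is by induction on the reducibility of $c$. If $c$ is active, we use
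the induction hypothesis and the description of the successors of $K[c]$ given
above. So let $c$ be terminal.

(1) For an abstraction the claim holds by definition. The closure $\star\cdot o$
steps to $\star$, and its side closure, if any, is reducible and so terminates.

(2) The case $c=\inj_\tau(d)$ is the hypothesis. The successors of $K[\star]$
have the form $K[\inj_\tau\star]$.

(3) We may assume that $Z$ occurs in $F$. If $c=\inj_\tau(d)$, use S7 and the
induction hypothesis for $d$, together with the supposition when
$F=Z\,\vec u$. If $c$ is an abstraction and $o$ is reducible, then
$\map_F(c)\cdot o$ steps to $\map_{F_o}(c\cdot o)$, and the induction hypothesis
applies to $c\cdot o$.

For $c=\star$ we use a separate induction on the number of logical symbols in
$F$. If $F$ is negative, then $\map_F(\star)\cdot o$ reaches $\map_{F_o}(\star)$
in two steps, with at most $o$ as a side closure. If $F$ is a disjunction or an
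existential formula, then $\map_F(\star)$ reaches the closures
$\inj_\tau(\map_{F_\tau}\star)$ in two steps. If $F=Z\,\vec u$, then Q3 leads to
$\star$, and the side closures are reducible by the supposition.
\end{proof}

\begin{lemma}[Reducibility lemma]\label{lem:red}
If $\sigma$ is grounding and the values of $e$ are reducible, then
$\cl{\nu,\sigma,e}$ is reducible.
\end{lemma}
\begin{proof}
Put $(\nu',\sigma')<(\nu,\sigma)$ if $\nu'$ is a premise of $\nu$ with link
$\theta$ and $\sigma=\theta\sigma'$. This relation on nodes with grounding
substitutions is well-founded, since $\Pi$ is a g-derivation. We argue by
induction on it.

For an axiom, the successor is a value of $e$. For weakening, contraction and
the right rules, the induction hypothesis applies to the closures of premises in
S1--S3. For a multicut, we apply it first to the premises that prove the cut
formulas and then to the last premise. For a negative left rule, the selector in
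S4 is reducible, by the induction hypothesis in the case of ${\imp}\mc L$. Then
$e(A)\cdot o$ is reducible by Lemma~\ref{lem:frame}(1), and the induction
hypothesis applies to $\nu'$. For a positive left rule other than \IL, every
pair $(\nu',\sigma')$ allowed by S5 is smaller than $(\nu,\sigma)$. This gives
the hypothesis of Lemma~\ref{lem:frame}(2). For \IL, the pairs
$(\kappa,\sigma[\vec u/\vec x])$ are smaller, so Lemma~\ref{lem:frame}(3) shows
that the $\map$ closure in S6 is reducible. We conclude by the induction
hypothesis for the second premise.
\end{proof}

\subsubsection{The cut-free derivation}

\begin{proof}[Proof of Theorem~\ref{thm:cut}]
A \emph{state} is a sequent $\mc Y;\Delta\vdash C$ together with a closure $c$
of type $C$ over $\mc Y$, such that $A\in\Delta$ for every $\star_A$ in $c$. The
initial state has the end sequent of $\Pi$ and the closure $c_0$ formed from the
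root, the identity substitution, and $\star$ for each assumption. From a state
we proceed as follows. Each left rule is preceded by a contraction, so that its
principal formula is retained.
\begin{itemize}
\item If $c$ has a silent step, perform one and output nothing.
\item At Q1, output the left rule for $A$, with the index or term $o$ where one
is needed, and continue with the successor of $c$. For ${\imp}\mc L$, continue
in the premise for the antecedent with the side closure.
\item At Q2, output the left rule for $A$. For $\vee\mc L$ continue with the two
successors, and for $\exists\mc L$ with the successor whose tag is the new
eigenvariable. For \DL, choose complete sets of unifiers. In the premise for
$(\theta,\rho)$, continue with the successor of $c\theta$ whose tag is given by
that clause and $\rho$. The rule $\bot\mc L$ has no premise.
\item At Q3, output \IL{} with the invariant $S$. Continue in the first premise
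with the side closure for fresh variables $\vec v$, and in the second with the
successor of $c$.
\item If $c=\inj_\tau(d)$, output the right rule given by $\tau$ and continue
with $d$.
\item If $c$ is an abstraction, output the right rule for $C$. Continue with
$c\cdot o$, where $o$ is the index of the premise, the new eigenvariable, or
$\star$ for the new assumption.
\item If $c=\star_C$, finish with weakenings and the usual finite-height
cut-free derivation of $C\vdash C$.
\end{itemize}

Suppose that a state with closure $c$ is followed by one with closure $c'$. Let
$\theta$ be the link of the premise that was output, or the identity for a
silent step. Inspection of the cases shows that, for grounding substitutions of
the two states,
\begin{equation}\label{eq:sim}
\gamma=\theta\gamma'\quad\text{implies}\quad c\gamma\leadsto c'\gamma' .
\end{equation}
For silent steps this holds because they are stable under substitution. For \DL{}
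it holds because $H\rho\gamma'=A\theta\gamma'=A\gamma$, so that $\rho\gamma'$
gives a tag of $A\gamma$. In the other cases $\gamma'$ extends $\gamma$ and
supplies the ground terms for the new eigenvariables, if there are any.

Every ground instance of $c_0$ terminates, by Lemma~\ref{lem:red}. Hence no
infinite sequence of states from the initial one has grounding substitutions
related as in~(\ref{eq:sim}). A sequence that ends in infinitely many silent
steps would have such substitutions: ground its final set of eigenvariables
arbitrarily, which is possible since types are inhabited, and compose with the
earlier links. So every state eventually outputs an inference, and the output is
a cut-free pre-derivation. An instance of an infinite branch of the output would
also give such substitutions. So the output is a g-derivation. In the finitary
case each step is computable from $\Pi$, using first-order unification and
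matching.
\end{proof}

\subsection{Internalization}

For the first part of Theorem~\ref{thm:int}, we apply the argument
of~(\ref{eq:yablo}) to the nodes of $\Pi$. We add only predicates, so terms and
unifiers are unchanged.

\begin{proof}[Proof of Theorem~\ref{thm:int}, first part]
Write $\nu<\nu'$ if $\nu'$ lies strictly above $\nu$. Let $\vec x_\nu$ list
$\mc X_\nu$. Let $\vec t_{\nu\nu'}$ be its image under the composite of the
links from $\nu$ to $\nu'$, which is a tuple over $\vec x_{\nu'}$. The tree
$\Pi$ is countable, so we can name its nodes by distinct Church numerals
$\code\nu$ of one type. Put $H_\nu=(\bigwedge\Gamma_\nu\imp C_\nu)$ and
$W_\nu=(\sy y_\nu\,\vec x_\nu\imp H_\nu)$. For all nodes $\nu$ and all
$\nu'>\nu$, add
\begin{align*}
\sy{above}_\nu\,\code{\nu'}&\defn\top\\
\sy y_\nu\,\vec U&\defn\forall w.\ \sy{above}_\nu\,w\imp\sy g_\nu\,\vec U\,w\\
\sy g_\nu\,\vec U\,\code{\nu'}&\defn\forall\vec x_{\nu'}.\ \vec U=\vec t_{\nu\nu'}\imp
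   \sy k_{\nu\nu'}\,\vec U\ \vec t_{\nu\nu'}\ \vec x_{\nu'}\\
\sy k_{\nu\nu'}\,\vec U\ \vec U\ \vec x_{\nu'}&\defn W_{\nu'} .
\end{align*}
All heads are patterns. A chain of dependencies passes from $\sy y_\nu\,\vec u$
to the next such atom $\sy y_{\nu'}\,\vec v$ only if $\nu<\nu'$ and
$\vec u=\vec t_{\nu\nu'}[\vec v/\vec x_{\nu'}]$. An infinite chain would
therefore give an instance of an infinite path of $\Pi$. By
Lemma~\ref{lem:chain} we have a pure extension. Unfolding its clauses gives two
principles.
\begin{enumerate}
\item[(E)] $\sy y_\nu\,\vec t_{\nu\nu'}$ implies $W_{\nu'}$.
\item[(I)] To derive $\sy y_\nu\,\vec u$, it suffices to derive $W_{\nu'}$ from
$\vec u=\vec t_{\nu\nu'}$, with $\vec x_{\nu'}$ fresh, for each $\nu'>\nu$. The
cases arise from one use of \DL{} on $\sy{above}_\nu\,w$.
\end{enumerate}

Let $\nu'$ be a premise of $\nu$, and assume $\sy y_\nu\,\vec t_{\nu\nu'}$. For
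$\nu''>\nu'$, the equations $\vec x_{\nu'}=\vec t_{\nu'\nu''}$ turn this
assumption into $\sy y_\nu\,\vec t_{\nu\nu''}$, which gives $W_{\nu''}$ by (E).
So $\sy y_{\nu'}\,\vec x_{\nu'}$ holds by (I). Since (E) also gives $W_{\nu'}$,
we obtain $H_{\nu'}$. Now apply Lemma~\ref{lem:side} to the inference at $\nu$,
with $K=\sy y_\nu\,\vec x_\nu$. It yields a derivation of $W_\nu$. No recursion
on $\Pi$ was used, so we have such a derivation for every $\nu$. For the root,
(I) now gives $\sy y_\nu\,\vec x_\nu$, and then $W_\nu$ gives the end sequent.
\end{proof}

\subsection{Internalization with Finitely Many Clauses}

Let $\mc D$ be finitary and let $\Pi$ be computable. We replace the infinite
case analysis above by a soundness proof carried out within the logic. We number
the syntax of $\mc D$ in the usual way and identify expressions with their
numbers. The word ``provable'' has the meaning given in
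Section~\ref{sec:induction}. The argument never decides an equation between
terms of an old type and never uses domain closure. Its case distinctions are on
numbers and on defined atoms.

\paragraph{Values.}
Add a base type of environments, with a constant $\varepsilon$ and, for each old
base type, an update constructor $\alpha[x\mapsto v]$. Here $x$ is the number of
a variable and $v$ is a term of that type. A Horn predicate singles out the
environments built from $\varepsilon$ by updates at numbers. The variables
$\alpha,\beta$ range over these. Further Horn predicates define the value
$t^\alpha$ of a numbered term. A variable gets its value from its latest update,
or a fixed ground value if there is none, and
$(f\,t_1\cdots t_n)^\alpha=f\,t_1^\alpha\cdots t_n^\alpha$. Existence and
uniqueness of values are provable, by induction on $\alpha$ for variables and
then by induction on $t$.

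\paragraph{Satisfaction.}
Order the pairs $(A,\alpha)$ by the number of the formula $A$. This is a
well-founded Horn predicate, so Lemma~\ref{lem:rec} gives a predicate $\sat$
that provably satisfies Tarski's conditions. That is, it commutes with the
propositional constants and connectives, and
\[
\sat(p\,\vec t,\alpha)\equiv p\,\vec t^{\,\alpha},\qquad
\sat(Qx.A,\alpha)\equiv Qv.\,\sat(A,\alpha[x\mapsto v])
\]
for each of the finitely many predicates $p$ and quantifiers $Q$ of $\mc D$. The
usual inductions on terms and formulas prove the substitution property:
\begin{equation}\label{eq:subst}
\text{if $x^\alpha=(x\theta)^\beta$ for all free variables $x$ of $A$, then }
\sat(A,\alpha)\equiv\sat(A\theta,\beta).
\end{equation}
For each fixed formula $G$ with free variables $\vec y$, it follows that
\begin{equation}\label{eq:tarski}
\sat(G\rho,\alpha)\equiv G[(\vec y\rho)^\alpha/\vec y]
\end{equation}
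is provable, with $\rho$ and $\alpha$ as variables. For a numbered sequent
$\mc S=(\mc X;\Gamma\vdash C)$, we write $\alpha\models\mc S$ for
$(\forall A\in\Gamma.\,\sat(A,\alpha))\imp\sat(C,\alpha)$. For a link $\theta$,
we write $\alpha\sim_\theta\beta$ if $x^\alpha=(x\theta)^\beta$ for all $x$ in
its domain. By induction on that finite domain, this is provably equivalent to a
Horn predicate.

\begin{lemma}[Unification lemma]\label{lem:unif}
The following is provable. If $t^\beta=u^\beta$ for each equation $t=u$ of a
numbered unification problem, then any completed run of the unification
algorithm on it succeeds, and its result $\theta$ satisfies
$x^\beta=(x\theta)^\beta$ for all variables $x$.
\end{lemma}
\begin{proof}
By induction on the run, $\beta$ solves every set of equations that is reached.
Deletion and reversal of an equation are trivial. Decomposition uses the
injectivity of constructors, and the elimination of a variable uses the
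substitution property for terms. A clash is impossible because constructors are
distinct.

It remains to exclude a failed occurs check. Inject the old base types into one
new type, and let $a\succ b$ say that $b$ is a proper subterm of $a$. This is a
well-founded Horn predicate. Lemma~\ref{lem:ti}, applied to
$(a\succ a)\imp\bot$, proves that it is irreflexive. If $x$ occurs properly in
$t$, induction on $t$ gives $t^\beta\succ x^\beta$, so $\beta$ does not solve
$x=t$. The run thus ends in a solved form that $\beta$ solves, which is the
claim.
\end{proof}

We let the number of a \DL{} inference include the runs of the unification
algorithm, with the clause variables renamed apart. Correctness of a numbered
inference is then primitive recursive.

\begin{lemma}[Soundness lemma]\label{lem:sound}
The following is provable. Let a correct inference have the conclusion $\mc S$.
If $\beta\models\mc S'$ for each premise $\mc S'$, with link $\theta$, and each
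$\beta$ with $\alpha\sim_\theta\beta$, then $\alpha\models\mc S$.
\end{lemma}
\begin{proof}
We distinguish cases on the rule, and on the clause or predicate involved. For
the propositional and structural rules, the axiom and the multicut, take
$\beta=\alpha$ and use Tarski's conditions. For $\forall\mc L$ and
$\exists\mc R$ use also~(\ref{eq:subst}), and for \DR{} and \IR{}
use~(\ref{eq:tarski}). For $\forall\mc R$ and $\exists\mc L$ with eigenvariable
$y$, take $\beta=\alpha[y\mapsto v]$, where $v$ is arbitrary or is the witness,
respectively, and use~(\ref{eq:subst}).

For \DL{} on $A=p\,\vec t$, assume that $\alpha$ satisfies $\Gamma$ and $A$.
Then $p\,\vec t^{\,\alpha}$ holds. An actual use of \DL{} gives a clause
$H\defn B$, with variables $\vec y$, and values $\vec v$ such that
$B[\vec v/\vec y]$ holds and $H[\vec v/\vec y]$ has the arguments
$\vec t^{\,\alpha}$. The environment $\beta=\alpha[\vec y\mapsto\vec v]$ solves
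the equations between the arguments of $A$ and those of $H$. By
Lemma~\ref{lem:unif}, the inference has a premise
$\Gamma\theta,B\theta\vdash C\theta$ for this clause, and
$x^\beta=(x\theta)^\beta$ for all $x$. Hence $\alpha$ and $\beta$ are related by
its link. By (\ref{eq:subst}) and~(\ref{eq:tarski}), $\beta$ satisfies
$\Gamma\theta$ and $B\theta$. So $\sat(C\theta,\beta)$, and
(\ref{eq:subst}) gives $\sat(C,\alpha)$.

For \IL{} with the numbered invariant $S$, put
$Q\,\vec v=\sat(S\,\vec x,\varepsilon[\vec x\mapsto\vec v])$. Since $S$ is
closed, (\ref{eq:subst}) gives $\sat(S\,\vec u,\beta)\equiv Q\,\vec u^{\,\beta}$.
Tarski's conditions, applied along the fixed operator $B$, then give
$\sat(B\,S\,\vec x,\beta)\equiv B\,Q\,\vec x^{\,\beta}$. The first premise, at
the environments $\alpha[\vec x\mapsto\vec v]$, therefore yields
$\forall\vec v.\,B\,Q\,\vec v\imp Q\,\vec v$. By Lemma~\ref{lem:side},
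$p\,\vec t^{\,\alpha}$ implies $Q\,\vec t^{\,\alpha}$. The second premise, at
$\alpha$, completes the case.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:int}, second part]
We do not need to prove within the logic that the algorithm for $\Pi$ is total
or correct. Instead we pad $\Pi$ with repetitions, in the manner of
Mints~\cite{Min78}. A \emph{position} is a triple $q=(\mc S_q,a,k)$ of a
sequent, an address and a number. Suppose that the algorithm, on input $a$,
returns within $k$ steps a correct inference with conclusion $\mc S_q$. Then the
children of $q$ are the positions $(\mc S_i,ai,0)$ for its premises $\mc S_i$,
with their links. Otherwise the only child is $(\mc S_q,a,k+1)$, with the
identity link. This assignment is primitive recursive. By
Lemma~\ref{lem:sound}, it is provable for every position $q$ that
$\alpha\models\mc S_q$ holds if $\beta\models\mc S_{q'}$ holds for all children
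$q'$, with link $\theta$, and all $\beta$ with $\alpha\sim_\theta\beta$.

Let $q_0$ consist of the end sequent, the root address and $0$. Reachability
from $q_0$ is a Horn predicate. So is the relation $(q,\alpha)\succ(q',\beta)$,
which says that $q$ is reachable, that $q'$ is a child of $q$ with link
$\theta$, and that $\alpha\sim_\theta\beta$.

This relation is well-founded. Indeed, each reachable position carries the
address and sequent of a node of $\Pi$. The algorithm halts on that address, so
repetitions cannot continue forever. An infinite descending sequence of ground
pairs would thus follow an infinite path of $\Pi$. The values of the
eigenvariables in its environments would be an instance of that path.

By Lemma~\ref{lem:ti}, it is provable that $\alpha\models\mc S_q$ for all
reachable $q$ and all $\alpha$. Take $q=q_0$, and let $\alpha$ map the number of
each eigenvariable of the end sequent to that eigenvariable. Then
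(\ref{eq:tarski}) gives the end sequent itself. The argument has used finitely
many instances of the lemmas of Section~\ref{sec:induction}, so the extension is
finitary and pure.
\end{proof}

\subsection{The Characterization}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:int} shows that (c) implies (b), and (b) implies (a) trivially.
Assume (a), and run the construction of Section~\ref{sec:cut} on the given
derivation in the extension. Whenever \DL{} is output on an atom of $\mc D$,
choose the unifiers in the language of $\mc D$, as a complete set for that
language. The termination argument is unaffected, since (\ref{eq:sim}) holds for
any unifier.

By induction on addresses, every sequent of the output is over $\mc D$. The
clauses of old predicates are old, and a term of an old type over old
eigenvariables has no new symbols. The rule \IL{} is never output, because it
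requires an inductive atom among the assumptions. So the output is a cut-free
g-derivation over $\mc D$. In the finitary case the given derivation is finite,
and so the output is computable.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have identified the consequences of ground stratified auxiliary definitions,
over a base without inductive clauses, with the sequents that have cut-free
ground well-founded derivations. In the finitary case, and given domain closure,
they are the consequences of the constructive $\omega$-rule. The infinitary
calculus in the consistency proofs of Tiu and of Guermond and Nadathur thus
reflects the real strength of the condition. Theorem~\ref{thm:cut} also gives a
non-ground calculus with the rules of \LDI{} and with cut elimination. Its
derivations are infinite objects, and Corollary~\ref{cor:pi11} shows that no
effective calculus captures the sequents of Theorem~\ref{thm:main}.

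The closest precedents come from two areas. In logic programming, Cholak and
Blair~\cite{CB94} simulate machines by dependencies to determine the complexity
of local stratification. Blair, Marek and Schlipf~\cite{BMS95} show that locally
stratified programs define the hyperarithmetic sets. The guard in our
Lemma~\ref{lem:rec} is in the same spirit, but those results concern intended
models rather than finite proofs. In proof theory, Flumini and Sato~\cite{FS14}
derive well-foundedness from the existence of recursive hierarchies, and Enayat
and Pakhomov~\cite{EP19} derive induction from axioms for truth. Both work over
an arithmetic base, with the recursion or truth axioms given. In
Lemma~\ref{lem:ind} there is no induction to start from, and the recursion has
to pass a test that sees only pattern matching. Corollary~\ref{cor:pi2}
resembles Feferman's completeness theorem~\cite{Fef62}, in which the strength
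likewise resides in an external well-foundedness condition.

Non-wellfounded derivations are usually validated by tracing the unfoldings of
inductive or co-inductive formulas along
branches~\cite{BS11,BDS16,VdE26}. Reducibility methods for such a system have
been developed by Curzi and Leigh~\cite{CL26}. Our condition looks only at the
substitutions along a branch, and it does not treat any fixed-point predicate as
least. The production of a cut-free tree from the root upwards goes back to
Mints~\cite{Min78}. Baelde and Nadathur~\cite{BN12} justify recursive
definitions by rewriting and prove strong normalization for a natural deduction
system, which is a different route to logical relations.

Three questions remain open. First, when the base definition has inductive
clauses, Theorems~\ref{thm:cut} and~\ref{thm:int} still hold, but auxiliary
predicates may survive inside invariants. We have no characterization in terms
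of the base alone for that case. Second, our finite internalization evaluates
numbered terms and does not extend to terms with binders. Generic quantification
may supply what is missing there. Finally, we have not treated co-induction,
nominal abstraction or the induction rule of~\cite{GN26}.

\end{document}
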